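# Maximum Selection under Ordinal and Scale-Invariant Transitivity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of $(\epsilon,\delta)$-PAC maximum selection depends on what is assumed about the comparison probabilities. Fix $\delta$. Under every *ordinal* assumption, namely one that refers only to the relative order of the probabilities, the number of comparisons needed is either $O(n\,\mathrm{polylog}(n)/\epsilon^2)$ or $\Theta(n^2/\epsilon^2)$, and a single condition on paths decides which. For every monotone, scale-invariant transitivity law on triples, we give a formula for the exponent of $n$, and every exponent between 1 and 2 occurs. In particular, when moderate stochastic transitivity is relaxed by a factor $\gamma$, the complexity is linear for $\gamma<\sqrt2$, is $\Theta(n^{2\log_2\gamma}/\epsilon^2)$ for $\sqrt2<\gamma<2$, and is quadratic for $\gamma>2$. Adding the stochastic triangle inequality to a law changes none of these bounds.

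## 1 Introduction

### 1.1 Background

A knockout tournament finds the best of $n$ players in $n-1$ games because victory is transitive. When outcomes are random, transitivity can be formalized in many ways, and the choice has a large effect on the number of games needed.

Falahatgar, Orlitsky, Pichapati and Suresh [6] showed that linearly many comparisons suffice under strong stochastic transitivity and the stochastic triangle inequality. They asked whether their guarantees extend to a weaker assumption. Later work treated three further assumptions one at a time. Two turned out to be linear and one quadratic [7, 8].

These results do not say where the boundary lies, or whether anything lies between the two extremes. We answer both questions for two infinite families of assumptions, each of which contains weak, moderate and strong stochastic transitivity.

### 1.2 Notation

A *model* on a set $S$ of $n$ elements specifies the probability $p(i,j)=1-p(j,i)$ that $i$ wins a comparison with $j$. Comparisons are independent and may be chosen adaptively. The *bias* is $\tilde p(i,j)=p(i,j)-\frac12$. Every model has an unknown ranking $\succ$ with $\tilde p(i,j)\ge0$ whenever $i\succ j$. This assumption alone is *weak stochastic transitivity* (WST). The usual stronger assumptions require, for all $i\succ j\succ l$:

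- *strong stochastic transitivity* (SST): $\tilde p(i,l)\ge\max(\tilde p(i,j),\tilde p(j,l))$;
- *moderate stochastic transitivity* (MST): $\tilde p(i,l)\ge\min(\tilde p(i,j),\tilde p(j,l))$;
- *stochastic triangle inequality* (STI): $\tilde p(i,l)\le\tilde p(i,j)+\tilde p(j,l)$.

An element $v$ is an *$\epsilon$-maximum* if $\tilde p(u,v)\le\epsilon$ for every $u$. This is the definition in [8]. Under SST it agrees with that of [6], which compares $v$ only with the top element. For $\eta>0$ write
$$B(v,\eta)=\{u:\tilde p(u,v)\ge\eta\}.$$

For a class $\mathcal C$ of models, consider algorithms that output an $\epsilon$-maximum with probability at least $1-\delta$ on every $n$-element model in $\mathcal C$. Let $M(\mathcal C)$ be the least expected number of comparisons they can achieve on the worst such model. Throughout, $n\ge3$, $\epsilon\le\frac18$ and $\delta\le\frac14$.

**Ordinal classes.** A class is *ordinal* if it is closed under three operations:

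- renaming elements;
- deleting elements;
- replacing every nonnegative bias $b$ by $\psi(b)$, for any continuous, strictly increasing $\psi:[0,\frac12]\to[0,\frac12]$ with $\psi(0)=0$.

Any list of axioms that compare probabilities with one another or with $\frac12$, imposed on all tuples of elements, defines an ordinal class.

A *path* is a sequence $v_1,\dots,v_t$ with $\tilde p(v_{s+1},v_s)>0$ for all $s$, so it moves up the ranking. Its *strength* is the least of these biases. For $k\ge3$, a model satisfies **$k$-MST** if every path with $k$ elements has indices $s'\ge s+2$ for which $\tilde p(v_{s'},v_s)$ is at least the strength of the path. Thus 3-MST is MST.

**Laws.** A *law* is a function $f:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument, has $f(ca,cb)=cf(a,b)$ for $c>0$, and has $f(1,1)\le1$. It defines the class $\mathcal C_f$ of models with
$$\tilde p(i,l)\ge f\big(\tilde p(i,j),\tilde p(j,l)\big)\qquad\text{for all } i\succ j\succ l.$$
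The condition $f(1,1)\le1$ says that the law is no stronger than SST. The *index* of $f$ is
$$\alpha(f)=\inf\{\alpha>0:\ f(x^{-\alpha},(1-x)^{-\alpha})\ge1\text{ for some }x\in(0,1)\},$$
where $\inf\emptyset=\infty$. SST and MST have index 0, and WST has index $\infty$.

### 1.3 Paper outline

Section 2 reviews earlier work and Section 3 lists the results. Section 4 treats ordinal classes, Section 5 treats laws, and Section 6 states what remains open. The proofs are in the appendices.

## 2 Related work

Feige et al. [9] studied maximum selection with a fixed lower bound on all biases. Yue and Joachims [13] gave a PAC algorithm that uses $O(\frac n{\epsilon^2}\log\frac n{\epsilon\delta})$ comparisons under a relaxed form of SST together with STI. The knockout algorithm of [6] reduced this to $O(\frac n{\epsilon^2}\log\frac1\delta)$.

Falahatgar et al. [7] then obtained a linear bound under SST alone. The closest work to ours is [8], which proves a linear bound under MST and an $\Omega(n^2)$ bound under WST. The upper bounds in [6, 7, 8] limit the number of comparisons in every run, whereas ours are in expectation. For constant error probability, Markov's inequality converts one kind into the other. See [3] for a survey.

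Saad, Thuot and Verzelen [12] give instance-dependent bounds that assume only a Condorcet winner. When elements $d$ ranks apart have bias proportional to $d^{-\alpha}$, their bound is about $n^{\min(2,1+2\alpha)}$. For $\alpha<1$ this model obeys a law of index $\alpha$, and exploiting the law reduces the cost to about $n^{\max(1,2\alpha)}$.

We borrow several ideas.

- The reweighting in Section 4 is in the spirit of Clarkson's linear-programming algorithm [4].
- Repeated tests with growing batches appear, for example, in [2].
- Separating search from verification is the approach of [10].
- Hiding the maximum at the end of a path comes from [8].
- Our proof of Lemma 4 adapts Aaronson's relational adversary method [1] to noisy answers and to groups of six inputs.

## 3 New results

- **A dichotomy for all ordinal assumptions** (Theorem 5). If the assumption implies $k$-MST for some $k$, then $O_k\big(\frac n{\epsilon^2}(\log^{3k-2}n+\log\frac1\delta)\big)$ comparisons suffice. Otherwise $\Omega(n^2/\epsilon^2)$ are necessary.
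- **The easy case is not always linear** (Theorem 6). Under 9-MST, $\Omega(n\log n/\log\log n)$ comparisons are necessary.
- **The exponent of every law** (Theorem 12). For fixed $\epsilon$ and $\delta$, $M(\mathcal C_f)=n^{c+o(1)}$, where $c$ is the median of $1$, $2\alpha(f)$ and $2$. The exponent is the same with or without STI.
- **Two phase transitions** (Corollary 13). For MST relaxed by a factor $\gamma$, the upper and lower bounds match up to constants in $n$, $\epsilon$ and $\delta$, except at the transition points $\gamma=\sqrt2$ and $\gamma=2$.

## 4 Ordinal assumptions

### 4.1 Algorithm outline

Repeatedly moving to a better element can take $n$ steps, each requiring a search through $S$. Under $k$-MST, however, every long walk has shortcuts.

**Lemma 1.** *Under $k$-MST, every path has a subsequence that is a path with the same ends, at most $k-1$ elements, and no smaller strength.*

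Hence some late element of a long walk beats many earlier ones. The algorithm prevents this. It raises the weight of every element that beats the current part of the walk, and jumps to a random such element with probability proportional to its weight. An element that has won often is heavy, so the walk soon passes it. The walk must therefore be short.

Noise creates a difficulty. A shortcut may be only as strong as the weakest step of the walk, and biases just above a threshold cannot be told from those just below it. To count every shortcut we must lower the threshold, but a jump at the lower threshold creates still weaker shortcuts. We resolve this by using nested stages whose thresholds increase with time, and by making each jump only with probability $\frac12$. The analysis follows the stages in which no jump occurred.

### 4.2 Algorithm

Let $m=k-1$, $L=\lceil C_k\ln n\rceil$ and $D=\log_{4/3}(10nL^m)$. Choose the constant $C_k$ large enough that, for all $n\ge3$,
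$$e^{L/8}\ge10L^m\qquad\text{and}\qquad L/4>kD+1 .$$
Set $W_0=0$, $W_j=L(W_{j-1}+1)$ and $W=W_m\le2L^m$. The thresholds are $t_a=\frac\epsilon4+a\tau$, where $\tau=\frac{\epsilon}{4(W+1)}$. Thus $t_{W+1}=\epsilon/2$.

To *visit* $v$, compare it $\lceil2\tau^{-2}\ln(20n^2)\rceil$ times with every other element $u$, and record the empirical bias $\hat p(u,v)$. Later visits reuse these values. Define
$$N(v,a)=\{u\ne v:\hat p(u,v)\ge t_a+\tau/2\}.$$
If $N(v,W)=\emptyset$, the entire algorithm halts and outputs $v$.

For the analysis, imagine that all the estimates are drawn in advance. By Hoeffding's inequality, with probability at least $9/10$ they are all accurate to within $\tau/2$. In that case
$$B(v,t_{a+1})\subseteq N(v,a)\subseteq B(v,t_a)\qquad\text{for all }v\text{ and }a\ge0. \tag{1}$$

> **Algorithm 1: CLIMB**
>
> **Input:** visited element $v$, depth $j$, offset $a$.
>
> 1. If $j=0$, pick any $u\in N(v,W)$, visit it, and return $(v,u)$.
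> 2. Set $P=(v)$ and $w(u)=1$ for all $u\in S$. These weights are local to this call.
> 3. For stages $s=0,\dots,L-1$, with $a_s=a+s(W_{j-1}+1)$:
>    - Let $Q_s=\mathrm{CLIMB}(\text{last element of }P,\ j-1,\ a_s+1)$.
>    - Let $U_s=\bigcup_{y\in Q_s}N(y,a_s)$. Multiply $w(u)$ by $4/3$ for each $u\in U_s$.
>    - With probability $\frac12$, *keep* the stage: extend $P$ along $Q_s$.
>    - Otherwise *jump*: draw $u\in U_s$ with probability proportional to $w(u)$, and pick $y\in Q_s$ with $u\in N(y,a_s)$. Extend $P$ along $Q_s$ as far as $y$, append $u$, and visit $u$.
>
> **Output:** $P$.

The main algorithm visits an arbitrary $v$ and calls $\mathrm{CLIMB}(v,m,0)$. It fails if this call returns.

A call of positive depth that returns $P$ is *regular* if it satisfies two conditions:

- it kept at least $L/4$ stages;
- every element ranked strictly above the last element of $P$ lies in at most $D$ of its sets $U_s$.

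**Lemma 2.** *Given (1), with probability at least $4/5$ every call of positive depth that returns is regular.*

**Lemma 3.** *Suppose that the model satisfies $k$-MST, that (1) holds, and that every call of positive depth that returns is regular. Then the algorithm halts at an element $v$ with $B(v,\epsilon/2)=\emptyset$.*

### 4.3 Lower bounds and the dichotomy

Let $\phi:\{1,\dots,n-1\}\to[0,\frac14]$ be nonincreasing. Each ordering $\sigma$ of $S$ defines a *line model with profile $\phi$*, in which $\tilde p(u,v)=\phi(d)$ when $u$ is $d$ places above $v$.

**Lemma 4.** *Suppose that an algorithm makes at most $T$ comparisons and, for every $\sigma$, outputs the top element with probability at least $5/8$. Then*
$$T=\Omega\left(\frac{n^2}{\sum_{d<n}d\,\phi(d)^2}\right).$$

These lemmas give the first main result.

**Theorem 5.** *Let $\mathcal C$ be an ordinal class.*

*(a) If there is a $k$ such that all models in $\mathcal C$ satisfy $k$-MST, then*
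$$M(\mathcal C)=O_k\Big(\frac n{\epsilon^2}\Big(\log^{3k-2}n+\log\frac1\delta\Big)\Big).$$

*(b) Otherwise $M(\mathcal C)=\Omega(n^2/\epsilon^2)$ and $M(\mathcal C)=O\big((n^2+n\log\frac1\delta)/\epsilon^2\big)$.*

Part (a) cannot be made linear in general.

**Theorem 6.** *The ordinal class $\mathcal C$ of all 9-MST models has $M(\mathcal C)=\Omega(n\log n/\log\log n)$.*

The condition $k$-MST holds in simple situations where MST fails. For instance, a judge may recognize element $i$ with probability $s_i$, and guess unless both elements are recognized. Or elements may belong to genres, some pairs of which are harder to compare than others.

**Corollary 7.** *Let $\tilde q$ be the biases of an unknown SST model. The bound of Theorem 5(a) holds*

- *with $k=4$, if $\tilde p(i,j)=s_is_j\tilde q(i,j)$ for unknown $s_i\in[0,1]$;*
- *with $k=c+2$, if $\tilde p(i,j)=\omega(g_i,g_j)\tilde q(i,j)$ for unknown genres $g_i\in\{1,\dots,c\}$ and an unknown symmetric $\omega$ with values in $[0,1]$.*

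## 5 Transitivity laws

### 5.1 Algorithm outline

Fix $\alpha>0$ and $x\in(0,1)$ such that $f(x^{-\alpha},y^{-\alpha})\ge1$, where $y=1-x$. Constants in this section may depend on $\alpha$ and $x$. The algorithm uses only the following consequence of the law: for every $\eta>0$,
$$\tilde p(z,u)\ge\eta x^{-\alpha}\ \text{ and }\ \tilde p(u,v)\ge\eta y^{-\alpha}\quad\Longrightarrow\quad\tilde p(z,v)\ge\eta. \tag{2}$$

Call a triple $(v,\eta,d)$ *valid* if $|B(v,\eta)|\le d$. The algorithm starts with $d=n$ and $\eta$ of order $\epsilon n^{-\alpha}$, where validity is trivial. Each round reduces $d$ by a constant factor while keeping $\eta d^\alpha$ almost fixed. Once $d<1$, the element $v$ is an $\epsilon$-maximum.

A round inspects about $n/d$ random elements to accuracy $\eta$, so it costs about $nd^{2\alpha-1}/\epsilon^2$. The last rounds dominate when $\alpha<\frac12$, and the first rounds dominate when $\alpha>\frac12$.

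### 5.2 Algorithm

We first describe two subroutines that work in every model. Their parameters satisfy $\eta,\theta\in(0,1]$ and $0<d\le n$.

> **Algorithm 2: SCREEN**
>
> **Input:** element $u$, triple $(v,\eta,d)$, slack $\theta$.
>
> For $r=1,\dots,\lceil\log_2(2n/d)\rceil$, make $\lceil2(\theta\eta)^{-2}\ln(20\cdot2^r/\theta)\rceil$ fresh comparisons of $u$ with $v$. Reject and stop if the empirical bias of $u$ is below $(1+\theta/2)\eta$.
>
> **Output:** accept, if no batch rejected.

**Lemma 8.** *If $\tilde p(u,v)\ge(1+\theta)\eta$, then SCREEN accepts with probability at least $1-\theta/20$. If $(v,\eta,d)$ is valid and $u$ is uniform in $S$, then SCREEN accepts with probability at most $(1+\theta/20)d/n$ and makes $O(\theta^{-3}\eta^{-2})$ comparisons in expectation.*

Counting the accepted elements of a random sample tests validity.

**Lemma 9.** *For $\rho\le\frac12$ there is a procedure $\mathrm{TEST}(v,\eta,d,\theta,\rho)$ that always makes $O\big(\frac{n}{\theta^5d\eta^2}\log\frac1\rho\big)$ comparisons and has the following guarantees.*

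- *If $(v,\eta,d)$ is valid, it accepts with probability at least $1-\rho$.*
- *If $(v,(1+\theta)\eta,(1+\theta)d)$ is not valid, it rejects with probability at least $1-\rho$.*

#### 5.2.1 SHRINK-ROUND

> **Algorithm 3: SHRINK-ROUND**
>
> **Input:** triple $(v,\eta,d)$, slack $\theta\le\frac12$. Write $\kappa=1+\theta$.
>
> 1. Start a list of candidates with $(v,\kappa\eta y^{-\alpha},\kappa yd)$.
> 2. Draw $\lceil2n/(\theta^2yd)\rceil$ independent uniform elements. Run SCREEN on each, with $(v,\eta,d)$ and $\theta$. For each accepted $u$, add the candidate $(u,\kappa\eta x^{-\alpha},\kappa xd)$.
> 3. Run TEST on each candidate, with slack $\theta$ and $\rho=\theta^3$.
>
> **Output:** $(v',\kappa\eta',\kappa d')$, where $(v',\eta',d')$ is the first accepted candidate. Fail if there is none.

**Lemma 10.** *Suppose that the input is valid and that all candidates have $\eta'\le1$ and $d'\le n$. Then SHRINK-ROUND outputs a valid triple with probability $1-O(\theta)$, and makes $O\big(\frac{n}{\theta^8d\eta^2}\big)$ comparisons in expectation.*

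#### 5.2.2 SHRINK

The slack is constant in the first and last rounds, which may be expensive. It is smaller in the middle rounds, so that the slacks have a bounded sum. Let $\mu=\min(x,y)$ and let $\theta_0$ be a small enough constant.

> **Algorithm 4: SHRINK**
>
> **Initialize:** any $v\in S$, $\eta=\frac\epsilon4(\mu/n)^{\alpha}$, $d=n$.
>
> While $d\ge1$, replace $(v,\eta,d)$ by the output of SHRINK-ROUND with slack
> $$\theta=\theta_0\big/\big(1+\min(\log_2d,\log_2(n/d))\big)^2 .$$
>
> **Output:** $v$.

**Lemma 11.** *Let $\Lambda=n$ if $\alpha<\frac12$, $\Lambda=n\log^{17}n$ if $\alpha=\frac12$, and $\Lambda=n^{2\alpha}$ if $\alpha>\frac12$. Under (2), with probability at least $\frac12$, SHRINK makes $O(\Lambda/\epsilon^2)$ comparisons and outputs $v$ with $B(v,\epsilon/2)=\emptyset$.*

Lemma 4 supplies the lower bounds for the second main result.

**Theorem 12.** *Let $f$ be a law, and write $F(\Lambda)=(\Lambda+n\log\frac1\delta)/\epsilon^2$.*

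*(a) If $\alpha(f)<\frac12$, then $M(\mathcal C_f)=\Theta(F(n))$.*

*(b) If $\frac12\le\alpha(f)\le1$, then $M(\mathcal C_f)=O(F(n^{2\alpha}))$ for every $\alpha>\alpha(f)$. This also holds for $\alpha=\alpha(f)$ when $\alpha(f)>\frac12$ and the infimum defining it is attained. Conversely, $M(\mathcal C_f)=\Omega(F(n^{2\alpha(f)}))$ if $\alpha(f)<1$, and $M(\mathcal C_f)=\Omega(F(n^2/\log n))$ if $\alpha(f)=1$.*

*(c) If $\alpha(f)>1$, then $M(\mathcal C_f)=\Theta(F(n^2))$.*

*The constants depend only on $f$ and $\alpha$. The same bounds hold for the models in $\mathcal C_f$ that also satisfy STI.*

For $\gamma>1$, the law $\min(a,b)/\gamma$ has index $\log_2\gamma$, attained at $x=\frac12$. Theorem 12, together with Lemmas 11 and 14 at $\gamma=\sqrt2$, gives the following.

**Corollary 13.** *Under the assumption $\tilde p(i,l)\ge\frac1\gamma\min(\tilde p(i,j),\tilde p(j,l))$ for all $i\succ j\succ l$, with or without STI, the complexity of maximum selection is:*

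| Relaxation | Comparisons |
|---|---|
| $1\le\gamma<\sqrt2$ | $\Theta(F(n))$ |
| $\gamma=\sqrt2$ | between $\Omega(F(n))$ and $O(F(n\log^{17}n))$ |
| $\sqrt2<\gamma<2$ | $\Theta(F(n^{2\log_2\gamma}))$ |
| $\gamma=2$ | between $\Omega(F(n^2/\log n))$ and $O(F(n^2))$ |
| $\gamma>2$ | $\Theta(F(n^2))$ |

In contrast, the relaxation $\max(a,b)/\gamma$ used in [6] has index 0 for every $\gamma$, so it shows no transition.

## 6 Conclusion

In both families, a hidden path is the only source of a polynomial overhead in maximum selection. For an ordinal assumption, what matters is whether it allows arbitrarily long paths without a shortcut. For a law, what matters is how fast it lets the bias decay along a path.

The exact power of $\log n$ under $k$-MST remains open, as do the logarithmic factors at $\gamma=\sqrt2$ and $\gamma=2$. The classification also leaves out assumptions that belong to neither family, such as $k$-MST relaxed by a factor $\gamma$ for $k>3$.

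## A Tools used in the proofs

This appendix relies on Lemma 9, which is proved for all models in Appendix C.

**Lemma 14.** *Suppose that an algorithm makes at most $T$ comparisons and, on every model in $\mathcal C$, outputs $v$ with $B(v,\epsilon/2)=\emptyset$ with probability at least $\frac12$. Then $M(\mathcal C)=O(T+\frac n{\epsilon^2}\log\frac1\delta)$.*

*Proof.* In attempt $r=1,2,\dots$, run the algorithm afresh. If it outputs $v$, run $\mathrm{TEST}(v,\epsilon/2,\frac14,1,\delta2^{-r})$ and return $v$ if it is accepted.

An element with $B(v,\epsilon)\ne\emptyset$ is accepted with probability at most $\delta2^{-r}$, so the total error is at most $\delta$. Each attempt ends the process with probability at least $\frac12\cdot\frac78$, and attempt $r$ costs $O(T+\frac n{\epsilon^2}(r+\log\frac1\delta))$. Summing over $r$ gives the bound. ∎

**Lemma 15.** *Every class has $M(\mathcal C)=O((n^2+n\log\frac1\delta)/\epsilon^2)$.*

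*Proof.* Given $n$ arms with rewards in $[0,1]$, median elimination [5] uses $O(n)$ pulls and, with probability at least $\frac12$, returns an arm whose mean is within $\frac12$ of the largest.

Let a pull of $v$ be a run of $\mathrm{TEST}(v,\epsilon/4,\frac14,1,\frac1{10})$, with reward 1 on acceptance. A pull costs $O(n/\epsilon^2)$. The top element has mean at least $0.9$, and any $v$ with $B(v,\epsilon/2)\neq\emptyset$ has mean at most $0.1$. Now apply Lemma 14. ∎

For lower bounds we use *truncation*. If an algorithm with error at most $\frac14$ is stopped at 12 times its worst-case expected cost, its error is at most $\frac13$.

## B Proofs of Section 4

### Proof of Lemma 1

While the path has at least $k$ elements, apply $k$-MST to the first $k$ of them, and delete the elements strictly between $v_s$ and $v_{s'}$. This shortens the path, preserves its ends, and does not lower its strength. ∎

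### Proof of Lemma 2

Assign the interval $[a,a+W_j]$ to a call of depth $j$ and offset $a$. The recursive call in stage $s$ then has interval $[a_s+1,a_{s+1}]$. So the intervals are nested and lie in $[0,W]$. By (1) and induction on depth:

> (∗) A call with offset $a$ returns a path of strength at least $t_a$. Its stage $s$ adds at least one step, and every step it adds has bias at least $t_{a_s}$.

Each $U_s$ is nonempty, because it contains $N(y,W)\neq\emptyset$ for every $y\in Q_s$.

Fix a call of positive depth. Let $\Phi$ be the total weight of the elements ranked strictly above the last element of $P$. Set $\Phi=0$ if the algorithm has halted. Initially $\Phi\le n$. We claim that no stage increases $\Phi$ in expectation.

Condition on everything up to the return of $Q_s$. Let $w_0$ be the weight of $U_s$ before it is updated. Every element of $U_s$ is above the first element of $Q_s$, so $U_s$ contributes exactly $w_0$ to $\Phi$.

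- If the stage is kept, $U_s$ afterwards contributes at most $\frac43w_0$.
- If the stage jumps, its expected contribution, in terms of the updated weights, is
$$\frac1{w(U_s)}\sum_{\substack{u,z\in U_s\\ z\succ u}}w(u)w(z)\le\frac{w(U_s)}2=\frac23w_0 .$$

The average is at most $w_0$. Elements outside $U_s$ keep their weights and can only drop out of $\Phi$. This proves the claim.

By Markov's inequality, the final $\Phi$ exceeds $10nL^m$ with probability at most $1/(10L^m)$. An element lying in $c$ of the sets $U_s$ has weight $(4/3)^c$. So outside this event, every element counted in $\Phi$ lies in at most $D$ of them.

By Hoeffding's inequality, fewer than $L/4$ of the $L$ coins say "keep" with probability at most $e^{-L/8}\le1/(10L^m)$. There are at most $L^m$ calls of positive depth, and a union bound finishes the proof. ∎

### Proof of Lemma 3

If the algorithm halts at $v$, then $B(v,\epsilon/2)\subseteq N(v,W)=\emptyset$ by (1). Suppose instead that the top call returns. We construct a path that violates Lemma 1.

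**Construction.** We choose nested calls $A_m,\dots,A_0$, where $A_j$ has depth $j$ and $A_m$ is the top call. Let $P_j$ be the path returned by $A_j$, and let $z_j$ be its last element. We also choose sequences $R_j$ of at most $k-2$ elements, all strictly above $z_{j-1}$. Start with $R_{m+1}$ empty.

For $j=m,\dots,1$, choose a stage $s$ of $A_j$ that was kept, is not the last stage, and satisfies
$$U_s\cap R_{j+1}=\emptyset. \tag{3}$$
Such a stage exists. Indeed, $R_{j+1}$ lies strictly above $z_j$, so by regularity (3) excludes at most $kD$ stages, while more than $kD+1$ were kept.

Let $A_{j-1}$ be the recursive call of that stage. Since the stage was kept, $P_{j-1}=Q_s$ is a contiguous part of $P_j$. Since it is not the last stage, $z_j\succ z_{j-1}$. Apply Lemma 1 to the part of $P_j$ from $z_{j-1}$ to $z_j$, delete the first element, and call the result $R_j$. It is nonempty and ends at $z_j$. Finally, let $R_0=(z_0)$.

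Let $a^*$ be the offset of $A_0$, and let $\eta=t_{a^*}$. The intervals are nested, so at every depth the chosen stage $s$ satisfies
$$a_s+1\le a^*\le a_{s+1}.$$

**The sequence $R_0R_1\cdots R_m$ is a path of strength at least $\eta$.** The steps of $P_j$ after $z_{j-1}$ were added by stages later than $s$. By (∗), they have bias at least $t_{a_{s+1}}\ge\eta$. Lemma 1 preserves this bound.

**No block of this path can be skipped.** The blocks $R_0,\dots,R_{j-1}$ lie on $P_{j-1}$. For $y\in P_{j-1}$, (1) gives
$$B(y,\eta)\subseteq B(y,t_{a_s+1})\subseteq N(y,a_s)\subseteq U_s .$$
By (3), no element of $R_{j+1}$ has bias at least $\eta$ over an element of $R_0,\dots,R_{j-1}$.

Hence every subsequence from $z_0$ to $z_m$ of strength at least $\eta$ meets all $m+1=k$ blocks. This contradicts Lemma 1. ∎

### Proof of Lemma 4

By fixing its coins, we may assume that the algorithm is deterministic, makes exactly $T$ comparisons, and has error at most $\frac38$ for a uniformly random $\sigma$. For a sequence $h$ of outcomes, let $P_\sigma(h)>0$ be its probability under $\sigma$. Put $E=\sum_{d<n}d\phi(d)^2$.

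A *split* $\pi$ is an unordered triple of nonempty sequences, called blocks, that partition $S$. Concatenating the blocks gives six orderings. Each ordering arises from exactly $\binom{n-1}2$ splits, so there are $n!\binom{n-1}2/6$ splits.

Let $H(\pi,h)$ be the harmonic mean of $P_\sigma(h)$ over the six orderings of $\pi$. For a uniformly random split, define
$$G_t=\mathbb E_\pi\sum_{h\in\{0,1\}^t}H(\pi,h).$$
Then $G_0=1$.

**$G_T$ is small.** For any $h\in\{0,1\}^T$, the output is wrong in at least four of the six orderings. The inequality between harmonic and arithmetic means, applied to these four, gives
$$H(\pi,h)\le\frac6{16}\sum_{\sigma\text{ of }\pi\,:\ \text{output wrong}}P_\sigma(h).$$
Sum over $h$ and average over $\pi$. This gives $G_T\le\frac6{16}\cdot6\cdot\frac38=\frac{27}{32}$.

**One comparison changes $H$ little.** Fix $\pi$ and $h$, and let the next comparison be between $u$ and $v$. Draw one of the six orderings $\sigma$ with probability proportional to $1/P_\sigma(h)$. Let $q\in[\frac14,\frac34]$ be the probability that $u$ wins under $\sigma$, and let $\bar q$ and $V$ be the mean and variance of $q$.

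A win for $u$ multiplies $H$ by $1/\mathbb E[1/q]$. The identity
$$\frac1q=\frac1{\bar q}-\frac{q-\bar q}{\bar q^2}+\frac{(q-\bar q)^2}{q\bar q^2}$$
gives $\mathbb E[1/q]\le1/\bar q+4V/\bar q^2$. Hence $1/\mathbb E[1/q]\ge\bar q-4V$. The same argument applies to $1-q$, so
$$H(\pi,h0)+H(\pi,h1)\ge(1-8V)H(\pi,h). \tag{4}$$

If $u$ and $v$ share a block, then $V=0$, and we set $c_\pi(u,v)=0$. Otherwise let $u\in X$ and $v\in Y$, and let $Z$ be the third block. Suppose that $i$ elements of $X$ are below $u$ and $j$ elements of $Y$ are above $v$. Set $c_\pi(u,v)=\phi(i+j+1)^2$.

In any of the six orderings that places $u$ above $v$, their distance is at least $i+j+1$. Since $V$ is at most the largest squared bias of the pair,
$$V\le c_\pi(u,v)+c_\pi(v,u).$$

**Summing over splits.** For fixed $u$ and $v$, map each split that separates them to $(\sigma,i,j)$, where $\sigma$ is the ordering $XZY$ from top to bottom. This map is injective: $u$ and $i$ locate the end of $X$, and $v$ and $j$ locate the start of $Y$. Also $H(\pi,h)\le6P_\sigma(h)$, and there are $d$ pairs with $i+j+1=d$. Therefore
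$$\sum_\pi H(\pi,h)\,c_\pi(u,v)\le6E\sum_\sigma P_\sigma(h).$$
The same bound holds with $u$ and $v$ exchanged. Since $\sum_h\sum_\sigma P_\sigma(h)=n!$, (4) gives
$$G_t-G_{t+1}\le\frac{8\cdot2\cdot6E\cdot n!}{n!\binom{n-1}2/6}=\frac{576E}{\binom{n-1}2}.$$
The total decrease is at least $\frac5{32}$, so $T=\Omega(n^2/E)$. ∎

### Proof of Theorem 5

(a) By (1) and Lemmas 2 and 3, the algorithm finds $v$ with $B(v,\epsilon/2)=\emptyset$ with probability at least $0.7$. After the initial visit, it makes at most one visit per stage and one per call of depth 0. This is $O(L^m)$ visits in all.

Each visit costs $O(n\tau^{-2}\log n)=O(nL^{2m}\epsilon^{-2}\log n)$. The total is $O_k(n\epsilon^{-2}\log^{3k-2}n)$, and Lemma 14 applies.

(b) The upper bound is Lemma 15. For the lower bound, truncate an algorithm for $\mathcal C$, so that it makes at most $T$ comparisons and has error at most $\frac13$.

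Some model in $\mathcal C$ violates $n$-MST. It has a path with $n$ elements and strength $b>0$ on which all nonconsecutive pairs have absolute bias at most some $b'<b$. Delete all other elements. For a small $\zeta>0$, apply a map $\psi$ with
$$\psi(b')\le\zeta,\qquad\psi(b)=2\epsilon,\qquad\psi(\tfrac12)\le2\epsilon+\zeta .$$
The resulting model and all its renamings belong to $\mathcal C$. In each of them, the top element is the only $\epsilon$-maximum.

All their biases are within $\zeta$ of those of a line model with $\phi(1)=2\epsilon$ and $\phi(d)=0$ for $d>1$. Coupling the outcomes shows that the error on these line models is at most $\frac13+T\zeta$. This is at most $\frac38$ for small enough $\zeta$. Lemma 4 now gives $T=\Omega(n^2/\epsilon^2)$. ∎

### Proof of Theorem 6

We may assume that $n$ is large. Let $\ell$ be the largest integer with $(2\ell+1)2^\ell\le n$, and let $K=\ell2^\ell=\Theta(n)$.

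**The model.** There are four kinds of elements:

- the *strings* $x\in\{0,1\}^\ell$;
- a *guide* $g_{x,i}$ for each string $x$ and each $i\in\{1,\dots,\ell\}$;
- $K$ *links*;
- padding, which brings the total to $n$.

Choose a uniformly random string $x^*$. Independently, choose a uniformly random bijection between guides and links. The following wins have bias $\frac14$, and all other pairs have bias 0.

- A string $y$ beats $g_{x,i}$ if $y$ and $x$ first differ at position $i$.
- Each guide beats its link.
- The link of $g_{x,i}$ beats $x$ if $x^*$ and $x$ first differ at position $i$.
- The all-zero string beats the padding.

Only $x^*$ is unbeaten. Apart from a possible initial padding element, every path cycles through the kinds string, link, guide.

Suppose a path leaves a string $x$ that first differs from $x^*$ at position $i$. It passes through $g_{x,i}$, and its next string agrees with $x^*$ on positions $1,\dots,i$. So the common prefix with $x^*$ grows from each string to the next. In particular there are no cycles, and a ranking exists.

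Moreover, every later string on the path first differs from $x$ at position $i$, and therefore beats $g_{x,i}$. A path with nine elements contains three strings, so it has a shortcut. The model thus satisfies 9-MST.

**A stronger oracle.** Tell the algorithm everything except $x^*$ and the bijection, and let each query return the exact bias. Call a query a *hit* if it has nonzero bias and involves a link that was in no earlier hit. On a hit, also reveal the guide of that link and whether the link beats a string.

Fix a deterministic algorithm that makes $T$ queries. Its transcript is determined by the times of the hits and the answers to them. Each hit has at most $\ell$ possible answers, and only one once $x^*$ is given. A transcript with $r$ hits fixes $r$ pairs of the bijection. So for any given $x^*$, its probability is at most $(K-r)!/K!\le(e/K)^r$.

Take $s=\lfloor\ell/(2\log_2(2\ell))\rfloor$ and $T=\lfloor sK/30\rfloor$. Condition on $x^*$ and cut the transcript at hit $s$. This shows that the probability of at least $s$ hits is at most
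$$\binom Ts\Big(\frac eK\Big)^s\le\Big(\frac{e^2}{30}\Big)^s\le\frac14 .$$
Each transcript has a correct output for at most one $x^*$. So the probability of succeeding with fewer than $s$ hits is at most
$$2^{-\ell}\sum_{r<s}\binom Tr\Big(\frac{e\ell}K\Big)^r\le2^{-\ell}\ell^se^{eT/K}\le2^{-\ell}(2\ell)^s\le2^{-\ell/2}.$$
The success probability is therefore below $\frac23$. By truncation, $M(\mathcal C)=\Omega(sK)=\Omega(n\log n/\log\log n)$. ∎

### Proof of Corollary 7

The proof of Theorem 5(a) uses only $k$-MST, so it suffices to check that condition. Every path of $\tilde p$ is also a path of $\tilde q$.

In the first case, take a path $v_1,\dots,v_4$. If $s_{v_3}\ge s_{v_2}$, then SST for $\tilde q$ gives $\tilde p(v_3,v_1)\ge\tilde p(v_2,v_1)$. Otherwise it gives $\tilde p(v_4,v_2)\ge\tilde p(v_4,v_3)$.

In the second case, two of $v_2,\dots,v_{c+2}$ share a genre, say $v_a$ and $v_b$ with $a<b$. Then $\tilde p(v_b,v_{a-1})\ge\tilde p(v_a,v_{a-1})$. ∎

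## C Proofs of Section 5

### Proof of Lemma 8

Let $R=\lceil\log_2(2n/d)\rceil$. By Hoeffding's inequality, batch $r$ deviates by $\theta\eta/2$ in a given direction with probability at most $2^{-r}\theta/20$. Summing over $r$ proves the first claim.

An element outside $B(v,\eta)$ passes batch $R$ with probability at most $2^{-R}\theta/20\le\theta d/(20n)$. A uniform element lies in $B(v,\eta)$ with probability at most $d/n$. This bounds the acceptance probability.

Batch $r$ costs $O(r\theta^{-3}\eta^{-2})$. An element outside $B(v,\eta)$ reaches it with probability at most $2^{1-r}$. The expected cost is therefore
$$O(\theta^{-3}\eta^{-2})\Big(\sum_r r2^{1-r}+\frac dnR^2\Big)=O(\theta^{-3}\eta^{-2}).\qquad∎$$

### Proof of Lemma 9

A *trial* screens $s=\lceil Cn/(\theta^2d)\rceil$ independent uniform elements, where $C$ is a large constant. Put $\nu=sd/n\ge C/\theta^2$. The trial votes yes if at most $(1+\theta/2)\nu$ elements are accepted. It stops and votes no if its cost exceeds $20s$ times the bound in Lemma 8.

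If $(v,\eta,d)$ is valid, the expected number accepted is at most $(1+\theta/20)\nu$. By the Chernoff bound and Markov's inequality, the trial votes no with probability at most $\frac1{20}+\frac1{20}$.

Suppose instead that $|B(v,(1+\theta)\eta)|>(1+\theta)d$. Without the cost limit, the expected number accepted is at least $(1+\theta)(1-\theta/20)\nu\ge(1+0.9\theta)\nu$. By the Chernoff bound, the trial votes yes with probability at most $\frac1{10}$.

TEST takes the majority of $O(\log\frac1\rho)$ trials. ∎

### Proof of Lemma 10

We first show that, with probability at least $1-\theta$, some candidate is valid. If the first candidate is valid, we are done. Otherwise the set
$$B'=B(v,\kappa\eta y^{-\alpha})\subseteq B(v,\eta)$$
has more than $(1+\theta)yd$ elements. Discard its lowest $\lceil yd\rceil-1$ elements and call the others *good*. There are more than $\theta yd$ good elements.

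Let $u$ be good. By (2), $B(u,\eta x^{-\alpha})\subseteq B(v,\eta)$. At least $yd$ elements of $B'$ are ranked at or below $u$, and none of them lies in $B(u,\eta x^{-\alpha})$. Hence
$$|B(u,\eta x^{-\alpha})|\le d-yd=xd,$$
and the candidate of $u$ is valid.

A good element has $\tilde p(u,v)\ge\kappa\eta$, so SCREEN accepts it with probability at least $\frac12$. Each draw thus gives a valid candidate with probability at least $\theta yd/(2n)$. All draws fail to do so with probability at most $e^{-1/\theta}\le\theta$.

By Lemma 8, the expected number of candidates is $O(\theta^{-2})$. Hence some test errs with probability $O(\theta^{-2}\cdot\theta^3)=O(\theta)$. If some candidate is valid and no test errs, then a candidate is accepted, and the output is valid by Lemma 9.

Screening costs $O(\theta^{-5}n/(d\eta^2))$ in expectation. Testing costs $O(\theta^{-7}\log(1/\theta)\,n/(d\eta^2))$ in expectation. ∎

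### Proof of Lemma 11

Take $\theta_0\le\frac12$ with $(1+\theta_0)^2(1-\mu)\le1-\mu/2$. Each round then multiplies $d$ by a factor in $[\mu,1-\mu/2]$. So for each $i$, only $O(1)$ rounds start with $d\in[2^i,2^{i+1})$. It follows that in every execution the slacks sum to $O(\theta_0)$.

A round multiplies $\eta d^\alpha$ by exactly $(1+\theta)^{2+2\alpha}$. For small $\theta_0$, the product of these factors is at most 2. So at all times
$$\tfrac14\epsilon\mu^\alpha\le\eta d^\alpha\le\tfrac12\epsilon\mu^\alpha. \tag{5}$$
Since $d\ge\mu$ throughout, $\eta\le\epsilon/2$ throughout. These bounds hold for either possible output of a round, so all candidates meet the parameter conditions of Lemma 10.

The initial triple is valid. By Lemma 10, some round fails to output a valid triple with probability $O(\theta_0)$, which is at most $\frac14$ for small $\theta_0$. If no round fails, the final triple is valid with $d<1$ and $\eta\le\epsilon/2$. Then $B(v,\epsilon/2)=\emptyset$.

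Count the comparisons only up to the end of the first failed round, if there is one. By Lemma 10 and (5), their expected number is
$$O\left(\frac n{\epsilon^2}\sum_{0\le i\le\log_2n}\big(2+\min(i,\log_2n-i)\big)^{16}\,2^{(2\alpha-1)i}\right)=O\Big(\frac\Lambda{\epsilon^2}\Big).$$
By Markov's inequality, it exceeds four times this bound with probability at most $\frac14$. ∎

### Proof of Theorem 12

**Upper bounds.** Since $f$ is nondecreasing, every $\alpha>\alpha(f)$ has an $x$ for which (2) holds. So does $\alpha=\alpha(f)$ when the infimum is attained. Stop SHRINK when it exceeds the budget of Lemma 11, and apply Lemma 14. This gives the upper bounds in (b). Choosing $\alpha\in(\alpha(f),\frac12)$ gives the one in (a). The upper bound in (c) is Lemma 15.

The lower bounds use only line models. These satisfy STI, because their profiles are nonincreasing. It suffices to prove the two terms of $F$ separately.

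**The term $n\epsilon^{-2}\log\frac1\delta$.** The line models with constant profile $2\epsilon$ lie in $\mathcal C_f$, because $f(1,1)\le1$. Fix one of them. For an element $i$ other than the top, form a second one by moving $i$ to the top. The two models differ only on pairs containing $i$, and one comparison of such a pair has Kullback–Leibler divergence $O(\epsilon^2)$. The output is $i$ with probability at most $\delta$ in the first model, and at least $1-\delta$ in the second.

We use the change-of-measure inequality [11, Lemma 1]. It states that the sum over pairs of (expected number of comparisons in the first model) times (divergence of one comparison) is at least the binary divergence between the two probabilities of any event.

Hence $i$ takes part in $\Omega(\epsilon^{-2}\log\frac1\delta)$ comparisons in expectation. Summing over $i$ gives the term, and completes (a).

**The main term.** Suppose $\alpha(f)\ge\frac12$, and let $\beta=\min(\alpha(f),2)$. Take any $x\in(0,1)$ and put $y=1-x$. For $0<\beta'<\beta$, the definition of the index gives $f(x^{-\beta'},y^{-\beta'})<1$. By monotonicity and scale invariance,
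$$f(x^{-\beta},y^{-\beta})\le\min(x,y)^{\beta'-\beta}.$$
Letting $\beta'\to\beta$ gives $f(x^{-\beta},y^{-\beta})\le1$.

Now let $\phi(d)=2\epsilon d^{-\beta}$. With $x=d_1/(d_1+d_2)$,
$$f(\phi(d_1),\phi(d_2))=\phi(d_1+d_2)\,f(x^{-\beta},y^{-\beta})\le\phi(d_1+d_2).$$
So every line model with this profile lies in $\mathcal C_f$. Its only $\epsilon$-maximum is the top element. Finally,
$$\sum_{d<n}d\,\phi(d)^2=\begin{cases}O(\epsilon^2n^{2-2\beta})&\text{if }\beta<1,\\ O(\epsilon^2\log n)&\text{if }\beta=1,\\ O(\epsilon^2)&\text{if }\beta>1.\end{cases}$$
Truncation and Lemma 4 give the lower bounds in (b) and (c). ∎
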